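# A Short Proof of Consistency and Asymptotic Normality for Cross-Validated Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the sufficient dimension reduction model, Huang and Chiang (2017) estimate the structural dimension, a basis of the central subspace, and a bandwidth from one leave-one-out criterion. Their main result is that all three estimators are consistent and the estimated projection is asymptotically normal. We give a short proof. Given the index values, the criterion is an average of quadratic forms in independent bounded variables, so three classical tail inequalities suffice. No U-process theory and no second derivative of the criterion are needed.

We take the covariates bounded and the parameter sets compact. We keep the original smoothness and positive-density conditions, which ignore boundary effects: they can hold exactly for periodic indices, but not on Euclidean space. We also list as a hypothesis a property asserted in the original article, namely that the optimal bandwidth exists and overfitted models have larger risk. We give sufficient conditions for this risk comparison and show that it cannot be omitted.

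**KEYWORDS:** Asymptotic normality; Central subspace; Cross-validation; Optimal bandwidth; Quadratic form; Structural dimension

## 1. Introduction

The conditional distribution of a response $Y$ given covariates $X\in\mathbb R^p$ often depends on only a few linear combinations of $X$. The sufficient dimension reduction (SDR) model (Li 1991; Cook 1998) expresses this as

$$
P(Y\le y\mid X=x)=F(y,B_0^\top x), \tag{1.1}
$$

with $F$ unknown. The columns of the $p\times d_0$ matrix $B_0$ span the central subspace, which is contained in every other subspace with this property. A kernel fit of (1.1) requires estimates of $d_0$ and $B_0$, and a bandwidth.

For a single index, Härdle, Hall, and Ichimura (1993) chose the direction and bandwidth together, by splitting the criterion into a parametric and a nonparametric part. Delecroix, Hristache, and Patilea (2006) and Hristache, Li, and Patilea (2016) extended this approach, and Xia et al. (2002) used cross-validation to choose the number of indices. Huang and Chiang (2017), hereafter HC, made all three choices in one minimization. Their Theorems 3 and 4 assert joint consistency and asymptotic normality with an estimated dimension.

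The argument outlined in Section 3 of HC uses uniform limits of two derivatives of the kernel estimator, separate expansions for correct and incorrect models, and limits of a score and an information matrix. Our comparisons are with that outline, as we have not consulted their supplement. Huang and Yang (2020) build on the result and use the U-process theory of Nolan and Pollard (1987).

The proof given here combines known ideas. Treating the cross-validation criterion of a linear smoother as a quadratic form is the method of Li (1987), who used the inequality of Whittle (1960). Xu et al. (2026) condition on the indices and bound a zero-diagonal quadratic form to analyze a single-index score at the true direction. The two orthogonality relations in our normality proof are standard; see (2.8) and (2.9) of Hristache, Li, and Patilea (2016). Our step is to condition on the indices of *each candidate model*, whether or not it is correct. This gives three simplifications:

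1. One identity, (B.1), handles underfitted, correct, and overfitted models at once.
2. No asymptotically linear representation of the kernel estimator is needed. Uniformity comes from a union bound over a grid.
3. The criterion is differentiated only once. A kernel with a Lipschitz derivative is therefore enough, which covers the kernel in HC's simulations.

The results use HC's conditions, including their neglect of boundary effects (Remark 1), with bounded covariates and compact parameter sets. They also use assumption A5, which HC assert but do not list. Without some such condition their theorem is false (Remark 3).

Section 2 defines the estimator and its risk, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains three lemmas and Appendix B the main proofs.

## 2. Estimation in the SDR Model

### 2.1. The Cross-Validation Criterion

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample. Write $N_{iy}=\mathbf 1(Y_i\le y)$, and let $F_Y$ and $\widehat F_Y$ be the true and empirical distributions of $Y$. Fix $\bar d$ with $1\le d_0\le\bar d\le p$. For a working dimension $1\le d\le\bar d$, put

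$$
B=(I_d,C^\top)^\top,\qquad U=B^\top X,
$$

where $C$ ranges over a set $\mathcal C_d$ of $(p-d)\times d$ matrices. As in HC, $B_0=(I_{d_0},C_0^\top)^\top$.

The kernel $K$ has bounded support, a Lipschitz derivative, and order

$$
q=q_d>\max\{d/2+1,\,2\}. \tag{2.1}
$$

Thus $\int K=1$ and $\int v^jK(v)\,dv=0$ for $0<j<q$. For $\theta=(d,C,h)$ define

$$
\mathcal K_h(u)=\prod_{l=1}^d\frac{K(u_l/h_l)}{h_l},\qquad
K_{ij}=\mathcal K_h(U_j-U_i)\mathbf 1(j\ne i),\qquad
W_{ij}=\frac{K_{ij}}{\sum_{j'}K_{ij'}}.
$$

The criterion of HC is

$$
\mathrm{CV}(\theta)=\frac1n\sum_{i=1}^n\int\Big(N_{iy}-\sum_jW_{ij}N_{jy}\Big)^2d\widehat F_Y(y), \tag{2.2}
$$

taken to be $+\infty$ if a denominator vanishes. The bandwidths obey their constraint:

**A0.** Each $h_l$ lies in $[c_1n^{-1/\max\{2d+2,d+4\}},\,c_2n^{-1/(4q)}]$, where $c_1,c_2>0$ may depend on $d$.

Let $\Theta_n$ be the set of these $\theta$. The estimator $\widehat\theta=(\widehat d,\widehat C,\widehat h)$ minimizes (2.2) over $\Theta_n$ together with the null model $d=0$, for which $W_{ij}=\mathbf 1(j\neq i)/(n-1)$.

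### 2.2. The Risk and the Optimal Bandwidth

Let $f_C$ be the density of $U$, and let $F_C(y,u)=P(Y\le y\mid U=u)$. Put

$$
\bar h=\max_lh_l,\qquad \Pi=\prod_lh_l,\qquad \lambda=\frac1{n\Pi}.
$$

The bias and variance terms of the smoother are

$$
\beta_\theta(y,u)=\frac1{f_C(u)}\int\mathcal K_h(v-u)\{F_C(y,v)-F_C(y,u)\}f_C(v)\,dv,
$$

$$
\mathcal V_\theta(y,u)=\lambda\Big(\int K^2\Big)^d\,\frac{F_C(y,u)\{1-F_C(y,u)\}}{f_C(u)}.
$$

Define the risk by

$$
R(y,\theta)=E\big[\{F(y,B_0^\top X)-F_C(y,U)\}^2+\beta_\theta^2(y,U)+\mathcal V_\theta(y,U)\big],
\qquad R(\theta)=\int R(y,\theta)\,dF_Y(y).
$$

Abbreviate $\int E[\,\cdot\,]\,dF_Y(y)$ to $\mathbb E$. Then $R(\theta)=b_0^2(C)+\mathbb E[\beta_\theta^2+\mathcal V_\theta]$, where

$$
b_0^2(C)=\mathbb E\{F(y,B_0^\top X)-F_C(y,U)\}^2.
$$

The events $\{Y\le y\}$, with $y$ in any set of full $F_Y$-measure, generate $\sigma(Y)$ up to null sets. Hence $b_0(C)=0$ exactly when the span of $B$ contains the central subspace.

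Under A1 and A2 below, Taylor's formula gives

$$
\beta_\theta=\mathcal B_\theta+O(\bar h^{q+1}),\qquad
\mathcal B_\theta=\frac{\int v^qK(v)\,dv}{q!}\sum_{l=1}^dh_l^q\,
\frac{\partial_{u_l}^q(F_Cf_C)-F_C\,\partial_{u_l}^qf_C}{f_C}. \tag{2.3}
$$

Following HC, set $\mathrm{MISE}_C(h)=\mathbb E[\mathcal B_\theta^2+\mathcal V_\theta]$. The optimal bandwidth $h_0$ minimizes $\mathrm{MISE}_{C_0}$, and $\theta_0=(d_0,C_0,h_0)$.

## 3. Asymptotic Properties

### 3.1. Notation and Assumptions

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $c$ is a positive constant that may change from line to line. Let $\widetilde X$ consist of the last $p-d$ coordinates of $X$, and put

$$
g_C(u)=E[\widetilde X\mid U=u],\qquad
G_C(y,x)=\nabla_uF_C(y,B^\top x)\otimes\{\widetilde x-g_C(B^\top x)\}.
$$

With $G=G_{C_0}$ and $\epsilon_y=\mathbf 1(Y\le y)-F(y,B_0^\top X)$, define

$$
S=\int\epsilon_yG(y,X)\,dF_Y(y),\qquad V=\mathbb E[GG^\top],
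$$

$$
\sigma_0^2=\mathbb E\,\epsilon_y^2,\qquad
\widehat\sigma_0^2=\frac1n\sum_i\int\epsilon_{iy}^2\,d\widehat F_Y(y).
$$

The assumptions are as follows.

**A1.** $X$ is bounded, each $\mathcal C_d$ is compact, and $C_0$ is interior to $\mathcal C_{d_0}$. The functions $f_C$, $F_C(y,\cdot)$, $g_C$, and their $u$-derivatives up to order $q$, are bounded and Lipschitz in $(u,C)$, uniformly in $y$.

**A2.** $f_C(B^\top x)\ge c$ for all $d$, all $C\in\mathcal C_d$, and all $x$ in the support of $X$.

**A3.** $b_0^2(C)\ge c$ for all models with $0\le d<d_0$.

**A4.** $V$ is nonsingular.

**A5.** (i) $\mathrm{MISE}_{C_0}$ has a unique minimizer $h_0\in(0,\infty)^{d_0}$. (ii) Overfitted models have larger risk:

$$
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_n:\,d>d_0}\frac{R(\theta)}{R(\theta_0)}>1. \tag{3.1}
$$

Assumptions A0–A4 correspond to those of HC. We have made boundedness and compactness explicit, and we use $q$ derivatives where they use up to $q+2$. Part (i) of A5 is presupposed by the statement of their theorem. Part (ii) is the risk comparison asserted in their Section 2.2, and it is examined in Proposition 1.

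*Remark 1.* As in HC, A1 and A2 together suppress boundary effects. Taken literally they are incompatible on $\mathbb R^d$, since no continuous density there is bounded away from zero on its support. Asking for smoothness only inside the support does not help, because boundary bias then invalidates (2.3).

Our proofs make no use of this incompatibility. They hold word for word when $F(y,\cdot)$ is periodic, the indices $U$ are read modulo the period, and $\mathcal K_h$ is periodized. All results below are asserted in that setting too, and there the assumptions can be met. For example, take $X$ uniform on $[-\pi,\pi]^p$ in HC's model M3,

$$
Y=\cos(2X_1)-\cos X_2+\text{independent normal noise}. \tag{3.2}
$$

Appendix B verifies A1–A5 for this example.

### 3.2. Consistency and Limiting Distribution

The first theorem says that the criterion tracks the risk, up to a term that does not depend on $\theta$.

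**Theorem 1.** If A0–A2 hold and $\sigma_0^2>0$, then

$$
\sup_{\theta\in\Theta_n}\frac{|\mathrm{CV}(\theta)-\widehat\sigma_0^2-R(\theta)|}{R(\theta)}\longrightarrow0\quad\text{almost surely.}
$$

The next two theorems are the main result of HC, with consistency strengthened to almost sure convergence.

**Theorem 2.** If A0–A3 and A5 hold, then almost surely

$$
\widehat d=d_0\ \text{ for all large }n,\qquad \widehat C\to C_0,\qquad \max_l|\widehat h_l/h_{0l}-1|\to0.
$$

Let $P_C=B(B^\top B)^{-1}B^\top$. Define the $(p-d_0)\times d_0$ matrix $A_0$ by $\mathrm{vec}(A_0)=V^{-1}S$, and put

$$
D_0=(I_p-P_{C_0})\,(0,A_0^\top)^\top(B_0^\top B_0)^{-1}B_0^\top,\qquad
\Sigma_0=\mathrm{cov}\{\mathrm{vec}(D_0+D_0^\top)\}.
$$

**Theorem 3.** If A0–A5 hold, then on the event $\{\widehat d=d_0\}$,

$$
\sqrt n\,\mathrm{vec}(\widehat C-C_0)=\frac1{\sqrt n}\sum_{i=1}^nV^{-1}S_i+o_p(1). \tag{3.3}
$$

Consequently,

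$$
\sqrt n\,\mathrm{vec}(P_{\widehat C}-P_{C_0})\xrightarrow{d}N(0,\Sigma_0).
$$

If the minimization is restricted to $d=d_0$, the same proofs apply without A3 and A5(ii).

*Remark 2.* Three expressions differ from those printed in HC. Theorem 1 is centered at $\widehat\sigma_0^2$, because $\widehat\sigma_0^2-\sigma_0^2$ is generally of order $n^{-1/2}$, which exceeds $R(\theta_0)$. The risk uses $\beta_\theta$, because its leading term $\mathcal B_\theta$ can degenerate in overfitted models. Finally, $D_0$ has a zero block where HC print $I_{d_0}$, because the upper block of $B$ is not estimated.

It remains to say when (3.1) holds and whether it is needed.

**Proposition 1.** Let A0–A2 and A5(i) hold.

(a) Suppose that, for every $d>d_0$ and all large $n$,

$$
b_0^2(C)+\mathbb E\beta_\theta^2\ge c\max_{l\le d_0}h_l^{2q_d}\ \text{ on }\Theta_n,
\qquad
\frac{d+d_0}{2q_d+d_0}>\frac{2d_0}{2q_{d_0}+d_0}. \tag{3.4}
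$$

Then the limit in (3.1) is infinite.

(b) If the conclusion of Theorem 2 holds, even only in probability, then the limit in (3.1) is at least one.

*Remark 3.* The first condition in (3.4) says that the bias does not cancel in the first $d_0$ coordinates. It is weaker than taking the squared bias to have exact order $\sum_lh_l^{2q}$, which is what underlies HC's comparison of dimensions. The second condition holds whenever one kernel order is used for all $d$.

Some restriction on the orders is necessary. The smallest even orders allowed by (2.1) are $q_5=4$ and $q_6=6$. If $d_0=5$, then $R(\theta_0)\asymp n^{-8/13}$. A correct six-dimensional model with all $h_l=n^{-1/18}$ has the smaller risk $O(n^{-2/3})$. By part (b), consistency then fails.

## 4. Concluding Remarks

The proof rests on two properties of the matrix $W$: it is a function of the indices, and its diagonal is zero. The first makes the criterion a conditional quadratic form in every candidate model. The second makes the conditional mean of that form track the risk. The response may be discrete, and so may some covariates, provided the indices satisfy A1 and A2.

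The results concern the global minimizer of (2.2), as do HC's theorems. We have not analyzed their forward search algorithm. Nor have we treated index densities that decay to zero, which would call for trimming or another modification of the estimator.

## Appendix A. Technical Lemmas

We use the notation of Erdős, Knowles, and Yau (2013). Call an event *negligible* if its probability is $O(n^{-D})$ for every $D$. Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $\{|\xi|>n^\delta\zeta\}$ is negligible for every $\delta>0$. These probability bounds are uniform in all indices and parameters. Such bounds can be added and multiplied, and polynomially many of them hold simultaneously. Vectors are handled coordinatewise.

Two devices are used throughout.

**The grid argument.** Suppose that $\xi(\theta)\prec\zeta(\theta)$ on a subset of $\Theta_n$, with $\zeta\ge n^{-O(1)}$. Suppose also that, outside a negligible event, both sides are Lipschitz in $(C,h)$ with constant $n^{O(1)}$. A union bound over a sufficiently fine grid of polynomial size then gives $\sup_\theta|\xi|/\zeta\prec1$.

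**Fixing the threshold.** An integral against $\widehat F_Y$ is an average over $y=Y_k$, $k=1,\dots,n$. We fix $k$, condition on $(X_k,Y_k)$, put $y=Y_k$, and drop $y$ from the notation. The other observations remain independent and identically distributed. All bounds will be uniform in the conditioning value, so they hold unconditionally and can be averaged over $k$. The exceptional terms in Lemma 1 accommodate observation $k$.

**Lemma 1.** (a) Let $\xi_1,\dots,\xi_n$ be independent with $|\xi_j|\le b$. Suppose that all but at most two have mean $\nu$ and second moment at most $\rho^2$. Then

$$
n^{-1}\sum_j\xi_j-\nu\prec\rho n^{-1/2}+b/n.
$$

(b) Let $e_1,\dots,e_n$ be independent with $|e_j|\le1$. Suppose that all but at most one have mean zero. For a fixed vector $a$ and a fixed matrix $M$,

$$
a^\top e\prec\|a\|,\qquad e^\top Me-\sum_jM_{jj}Ee_j^2\prec\|M\|.
$$

*Proof.* Suppose first that there are no exceptional terms. For $t\ge1$, each left side exceeds $t$ times its right side in absolute value with probability at most $2e^{-ct}$, where $c$ is universal. These three statements are the inequalities of Bernstein, Hoeffding (both in Boucheron, Lugosi, and Massart 2013, chap. 2), and Hanson–Wright (Rudelson and Vershynin 2013, Theorem 1.1).

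Exceptional terms add $O(b/n)$ in (a), and at most $\|a\|$ to the linear form. In the quadratic form, an exceptional $e_k$ adds a diagonal term of size at most $\|M\|$, together with $e_k\sum_{j\ne k}(M_{jk}+M_{kj})e_j$. The latter is $\prec\|M\|$ by the linear bound. ∎

Assume A0–A2 from now on. Put

$$
m_i=F_C(y,U_i),\qquad v_i=m_i(1-m_i),\qquad a=Wm-m,\qquad \widehat f_i=\frac1n\sum_jK_{ij},
$$

and let $f_i,\beta_i,\mathcal V_i$ be the values of $f_C,\beta_\theta,\mathcal V_\theta$ at $U_i$. Choose $\kappa$ so that $K$ is supported in $[-\kappa,\kappa]$. Let $J_{ij}$ indicate that $j\ne i$ and $|U_{jl}-U_{il}|\le\kappa h_l$ for all $l$. With $\tau=n^{-1/(8q)}$, assumption A0 shows that $\bar h$, $\Pi$, and $\lambda^{1/2}$ are all $O(\tau^2)$.

**Lemma 2.** Outside a negligible event, $\widehat f_i\ge c$ for all $i$ and all $\theta\in\Theta_n$. Moreover,

$$
\widehat f_i-f_i\prec\bar h^q+\lambda^{1/2},\qquad
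\sum_jJ_{ij}\prec\lambda^{-1},\qquad
W_{ij}\prec\lambda J_{ij},\qquad
\|W\|_{\rm op}\prec1, \tag{A.1}
$$

$$
a_i-\beta_i\prec\tau(|\beta_i|+\lambda^{1/2}),\qquad
\sum_jW_{ij}^2v_j-\mathcal V_i\prec\tau\lambda. \tag{A.2}
$$

*Proof.* Suppose that $\phi(X_i,X_j)=O(J_{ij}/\Pi)$. A kernel window has probability $O(\Pi)$. Given $X_i$, Lemma 1(a) therefore applies with $b$ and $\rho^2$ of order $1/\Pi$, and yields

$$
\frac1n\sum_{j\ne i}\phi(X_i,X_j)=\int\phi(X_i,x)\,dF_X(x)+O_\prec(\lambda^{1/2}), \tag{A.3}
$$

where $F_X$ is the law of $X$. Take $\phi$ to be, in turn, $J_{ij}/\Pi$, $K_{ij}$, $K_{ij}(m_j-m_i)/\bar h$, and $\Pi K_{ij}^2v_j$. The first two choices give the first two bounds in (A.1). The last two give

$$
\widehat f_ia_i=f_i\beta_i+O_\prec(\bar h\lambda^{1/2}),\qquad
\widehat f_i^{\,2}\sum_jW_{ij}^2v_j=f_i^2\mathcal V_i+O_\prec\{\lambda(\bar h+\lambda^{1/2})\}.
$$

By A2 and the grid argument, $\widehat f_i\ge c$ simultaneously for all $i$ and $\theta$. Dividing gives (A.2) and the bound on $W_{ij}$. Since $J$ is symmetric, all absolute row and column sums of $W$ are $\prec1$. Hence so is its operator norm. ∎

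When all $\widehat f_i\ge c$, both $W$ and its gradient $\dot W$ with respect to $\mathrm{vec}(C)$ are Lipschitz in $(C,h)$ with constant $n^{O(1)}$. So is $R$, by A1 and A2. This justifies every later use of the grid argument.

The last lemma is needed only for normality. Take $d=d_0$, and put

$$
\eta=n^{-1/(2q+d)},\qquad \Delta=\mathrm{vec}(C-C_0),\qquad
\mu_i=F(y,B_0^\top X_i),\qquad G_i=G(y,X_i).
$$

Thus $N=\mu+\epsilon$. For a fixed $L>1$, let

$$
T_n=\{(d_0,C,h):\ \|\Delta\|\le\eta^q,\ \ \eta/L\le h_l\le L\eta\ \text{ for all }l\}.
$$

Condition (2.1) gives $\max\{2d+2,d+4\}<2q+d<4q$, so $T_n\subset\Theta_n$ for large $n$.

**Lemma 3.** On $T_n$,

$$
\sum_j\|\dot W_{ij}\|^2\prec\eta^{2q-2},\qquad (\dot W\mu)_i-G_i\prec\eta^{q-1}, \tag{A.4}
$$

$$
s_i:=(WN)_i-\mu_i\prec\eta^q,\qquad r_i:=(\dot WN)_i-G_i\prec\eta^{q-1}. \tag{A.5}
$$

*Proof.* On $T_n$, the quantities $\lambda^{1/2}$, $\beta_i$, and $\mu_i-m_i$ are all $O(\eta^q)$. Lemma 2 therefore gives $(W\mu)_i-m_i\prec\eta^q$. Also,

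$$
\dot K_{ij}=\nabla\mathcal K_h(U_j-U_i)\otimes(\widetilde X_j-\widetilde X_i)=O\Big(\frac{J_{ij}}{\eta\Pi}\Big),
\qquad
\dot W_{ij}=\frac{\dot K_{ij}-W_{ij}\sum_{j'}\dot K_{ij'}}{n\widehat f_i}\prec\frac{\lambda J_{ij}}{\eta}.
$$

This proves the first bound in (A.4), and shows that

$$
\widehat f_i(\dot W\mu)_i=\frac1n\sum_j\dot K_{ij}\{\mu_j-(W\mu)_i\}
=\frac1n\sum_j\dot K_{ij}(m_j-m_i)+O_\prec(\eta^{q-1}).
$$

The summands on the right are $O(J_{ij}/\Pi)$. By (A.3), their average is within $O_\prec(\eta^q)$ of

$$
\int\nabla\mathcal K_h(u-U_i)\otimes\{g_C(u)-\widetilde X_i\}\,\{F_C(y,u)-m_i\}f_C(u)\,du
=f_iG_C(y,X_i)+O(\eta^q).
$$

The equality follows by integrating by parts and using the order of $K$; the factor $F_C(y,u)-m_i$ vanishes at $u=U_i$. Dividing by $\widehat f_i=f_i+O_\prec(\eta^q)$ and using $G_C=G+O(\eta^q)$ completes (A.4).

Given $X_1,\dots,X_n$, Lemma 1(b) yields $(W\epsilon)_i\prec\eta^q$ and $(\dot W\epsilon)_i\prec\eta^{q-1}$. These bounds give (A.5). ∎

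## Appendix B. Proofs of the Main Results

### Proof of Theorem 1

Fix the threshold and put $e=N-m$. Since $N-WN=(I-W)e-a$,

$$
\|N-WN\|^2=\|e\|^2+\|a\|^2-2a^\top(I-W)e+e^\top Me,\qquad M=W^\top W-2W. \tag{B.1}
$$

Condition also on $U_1,\dots,U_n$. Then $W$ and $a$ are fixed, and the $e_j$ are independent. For $j\ne k$ they have mean zero and variance $v_j$, whether or not the candidate model is correct.

The diagonal of $W$ is zero, so $M_{jj}=\sum_iW_{ij}^2$. By (A.1),

$$
\|(I-W)^\top a\|\prec\|a\|,\qquad \|M\|\prec\|W\|\prec(n\lambda)^{1/2}.
$$

Apply Lemma 1(b), noting that replacing $e_k^2$ by $v_k$ costs at most $\|M\|$. We obtain

$$
\frac1n\|N-WN\|^2=\frac1n\sum_i\Big(e_i^2+a_i^2+\sum_jW_{ij}^2v_j\Big)
+O_\prec\bigg\{\Big(\frac{\|a\|^2/n+\lambda}{n}\Big)^{1/2}\bigg\}.
$$

Because $1/n=\lambda\Pi=O(\tau^2\lambda)$,

$$
\{(x+\lambda)/n\}^{1/2}+1/n=O\{\tau(x+\lambda)\}\quad\text{uniformly in }x\ge0. \tag{B.2}
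$$

Together with (A.2), this gives

$$
\frac1n\big(\|N-WN\|^2-\|\epsilon\|^2\big)
=\frac1n\sum_i\{(e_i^2-\epsilon_i^2)+\beta_i^2+\mathcal V_i\}
+O_\prec\Big\{\tau\Big(\frac1n\sum_i\beta_i^2+\lambda\Big)\Big\}.
$$

Now release the conditioning on the indices. Note that $e_i^2-\epsilon_i^2=(\mu_i-m_i)^2+2\epsilon_i(\mu_i-m_i)$. For $i\neq k$, the three terms in the first sum are bounded, have second moments $O\{R(y,\theta)\}$, and have means adding up to $R(y,\theta)$. By Lemma 1(a) and (B.2), the right side equals

$$
R(y,\theta)+O_\prec[\tau\{R(y,\theta)+\lambda\}].
$$

Average over $y=Y_k$. The variables $R(Y_k,\theta)$ are independent, bounded, and nonnegative with mean $R(\theta)$, so Lemma 1(a) and (B.2) apply once more. Since $R(\theta)\ge\mathbb E\mathcal V_\theta\ge c\lambda\sigma_0^2$, the result is

$$
\mathrm{CV}(\theta)-\widehat\sigma_0^2-R(\theta)\prec\tau R(\theta).
$$

The grid argument and the Borel–Cantelli lemma finish the proof. ∎

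### Proof of Theorem 2

We first describe the risk near $C_0$. For $d=d_0$,

$$
\mathrm{MISE}_C(\eta z)=\eta^{2q}\Phi_C(z),\qquad
\Phi_C(z)=Q_C(z_1^q,\dots,z_d^q)+\frac{\omega_C}{z_1\cdots z_d}.
$$

Here $Q_C$ is a positive semidefinite quadratic form and $\omega_C\ge0$. Both are continuous in $C$ and free of $n$. Thus $h_0=\eta z_0$, where $z_0$ is the unique minimizer of $\Phi=\Phi_{C_0}$, and $\theta_0\in\Theta_n$ for large $n$.

Uniqueness has two consequences. First, $\omega_{C_0}>0$, and hence $\sigma_0^2>0$; otherwise halving $z_0$ would not increase $\Phi$. Second, $Q_{C_0}(t)>0$ for every nonzero $t\in[0,\infty)^d$; otherwise adding $t$ to $(z_{01}^q,\dots,z_{0d}^q)$ would not increase $\Phi$.

Therefore $Q_{C_0}(t)\ge c\|t\|^2$ on that orthant, and $\Phi$ has compact sublevel sets. By (2.3), as $n\to\infty$ and $C\to C_0$,

$$
R(d_0,C,h)=b_0^2(C)+\eta^{2q}\Phi(h/\eta)\{1+o(1)\}\quad\text{uniformly in }h. \tag{B.3}
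$$

The remaining statements hold almost surely. For the null model,

$$
\mathrm{CV}=\Big(\frac n{n-1}\Big)^2\int\widehat F_Y(1-\widehat F_Y)\,d\widehat F_Y\longrightarrow\int F_Y(1-F_Y)\,dF_Y,
$$

and this limit exceeds $\sigma_0^2$ by A3. Lemma 1(a) gives $\widehat\sigma_0^2\to\sigma_0^2$, so $\mathrm{CV}(\theta_0)\to\sigma_0^2$ by Theorem 1. Hence $\widehat d\ge1$ eventually, and Theorem 1 yields

$$
R(\widehat\theta)\le\{1+o(1)\}R(\theta_0)\longrightarrow0. \tag{B.4}
$$

Assumption A3 now excludes $\widehat d<d_0$, and A5(ii) excludes $\widehat d>d_0$. On the compact set $\mathcal C_{d_0}$, the continuous function $b_0^2$ vanishes only at $C_0$, so $\widehat C\to C_0$. Finally, (B.3) and (B.4) give

$$
\eta^{-2q}b_0^2(\widehat C)+\Phi(\widehat h/\eta)\le\Phi(z_0)+o(1).
$$

Hence $\widehat h/\eta\to z_0$. We also obtain $b_0(\widehat C)=o(\eta^q)$. ∎

### Proof of Theorem 3

*Localization.* For $d=d_0$, Taylor's formula gives

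$$
F(y,B_0^\top X)=F(y,U)-\{\nabla_uF(y,U)\otimes\widetilde X\}^\top\Delta+O(\|\Delta\|^2).
$$

Subtracting the conditional expectation given $U$ shows that

$$
F(y,B_0^\top X)-F_C(y,U)=-G(y,X)^\top\Delta+O(\|\Delta\|^2).
$$

Thus $b_0^2(C)=\Delta^\top V\Delta+O(\|\Delta\|^3)$. By A4 and the end of the previous proof, $\widehat\theta\in T_n$ eventually, for a suitable $L$.

*The score.* In the notation of Lemma 3,

$$
-\tfrac12\nabla_{\mathrm{vec}(C)}\mathrm{CV}(\theta)=\int\frac1n\sum_i(\epsilon_i-s_i)(G_i+r_i)\,d\widehat F_Y(y).
$$

Fix the threshold, and let $s_i^0$ be the value of $s_i$ at $(C_0,h)$. The gradient of $s_i$ is $G_i+r_i$, and the grid argument makes (A.5) hold simultaneously on $T_n$. The mean value theorem therefore gives $s_i=s_i^0+G_i^\top\Delta+O_\prec(\eta^{2q-1})$. Since also $s_ir_i\prec\eta^{2q-1}$, the integrand equals

$$
\frac1n\sum_i\epsilon_iG_i-\frac1n\sum_iG_iG_i^\top\Delta
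+\frac1n\sum_i\epsilon_ir_i-\frac1n\sum_is_i^0G_i+O_\prec(\eta^{2q-1}). \tag{B.5}
$$

For the third sum, condition on $X_1,\dots,X_n$. The matrix $\dot W$ has zero diagonal, so Lemma 1(b) and (A.4) give

$$
\sum_i\epsilon_ir_i=\sum_i\epsilon_i\{(\dot W\mu)_i-G_i\}+\sum_{i,j}\epsilon_i\dot W_{ij}\epsilon_j\prec n^{1/2}\eta^{q-1}.
$$

For the fourth sum, condition instead on all the pairs $(B_0^\top X_j,Y_j)$. Then the $s_i^0$ are fixed, and the $G_i$ are independent and bounded. For $i\ne k$ they have mean zero, because (1.1) implies $E[\widetilde X\mid B_0^\top X,Y]=g_{C_0}(B_0^\top X)$. Lemma 1(b) gives

$$
\sum_is_i^0G_i\prec\|s^0\|\prec n^{1/2}\eta^q.
$$

Since $n^{-1/2}=\eta^{q+d/2}$, the last three terms of (B.5) are $O_\prec(n^{-1/2}\eta^{q-1-d/2})$. The exponent $q-1-d/2$ is positive by (2.1). After averaging over $k$ and applying the grid argument, these terms are $o_p(n^{-1/2})$ uniformly on $T_n$.

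*The limit.* The gradient in $C$ vanishes at $\widehat\theta$, because $\widehat C$ is eventually interior. Therefore

$$
V_n\,\mathrm{vec}(\widehat C-C_0)=\frac1{n^2}\sum_{i,k}\epsilon_{iY_k}G(Y_k,X_i)+o_p(n^{-1/2}),
$$

where $V_n=n^{-2}\sum_{i,k}G(Y_k,X_i)G(Y_k,X_i)^\top\to V$ by two applications of Lemma 1(a).

The variables $\epsilon_{iY_k}G(Y_k,X_i)-S_i$ are bounded. For $i\ne k$, they have mean zero given either one of the two observations. Their average thus has second moment $O(n^{-2})$, and (3.3) follows.

The differential of $P_C$ at $C_0$ in the direction $H$ is $D+D^\top$, where

$$
D=(I_p-P_{C_0})(0,H^\top)^\top(B_0^\top B_0)^{-1}B_0^\top.
$$

The central limit theorem, the delta method, and $P(\widehat d=d_0)\to1$ complete the proof. ∎

### Proof of Proposition 1

(a) Put $x=\max_{l\le d_0}h_l$ and $q=q_d$. By A0, $\Pi=O(x^{d_0}n^{-(d-d_0)/(4q)})$. Using $\mathbb E\mathcal V_\theta\ge c\lambda$ and minimizing over $x$,

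$$
R(\theta)\ge c\big\{x^{2q}+n^{-1+(d-d_0)/(4q)}x^{-d_0}\big\}\ge c\,n^{-1+(d+d_0)/\{2(2q+d_0)\}}.
$$

By the second condition in (3.4), this is of larger order than $R(\theta_0)\asymp n^{-1+d_0/(2q_{d_0}+d_0)}$.

(b) Consistency and (B.3) give $R(\widehat\theta)\ge\{1+o_p(1)\}R(\theta_0)$. Theorem 1 gives $R(\widehat\theta)\le\{1+o_p(1)\}\inf_{\Theta_n}R$. Comparing the two proves the claim. ∎

### Verification of Example (3.2)

Here $d_0=2$ and $C_0=0$. Let $p\ge3$, let the $\mathcal C_d$ be closed balls about zero, and read the indices modulo $2\pi$. Use one kernel for all $d$, of even order $q$ and with nonzero $q$th moment.

The index $U$ is uniform and independent of $\widetilde X$. Hence $f_C$ is constant, $g_C=0$, and $F_C$ is a smooth average of translates of $F$. This gives A1 and A2, and A3 follows by compactness. Assumption A4 holds because $V=\mathbb E[\nabla_uF\,\nabla_uF^\top]\otimes\mathrm{cov}(\widetilde X)$ and both factors are nonsingular.

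For $d\ge2$, the function $F_C$ depends on $u$ only through $(u_1,u_2)$. So (2.3) holds with $\max(h_1,h_2)$ in place of $\bar h$. Since $q$ is even, Parseval's identity gives

$$
\mathbb E\mathcal B_\theta^2\ge c\,h_l^{2q}\,\mathbb E(\partial_{u_l}^qF_C)^2,\qquad l=1,2.
$$

The function $b_0^2(C)+\mathbb E(\partial_{u_l}^qF_C)^2$ is continuous and positive on $\mathcal C_d$, hence bounded below. This gives (3.4), and thus A5(ii). The same bound at $C_0$, with $\omega_{C_0}>0$, shows that $\Phi$ has compact sublevel sets. As $\Phi$ is strictly convex in $(z_1^q,z_2^q)$, A5(i) follows. ∎
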